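# On the pointwise risk of convexified estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a Lipschitz convex function of $d$ variables can be made convex without harming its uniform rate of convergence. We ask whether this is also true of the pointwise rate, when all that is known is that the error at each point has $p$-th moment at most $\varepsilon^p$, with $1\le p<\infty$. We prove that the smallest pointwise risk which a convexification can guarantee for all such estimators is $\varepsilon^{1-o(1)}$ for $d\le3$ and $\varepsilon^{4p/(4p+1)+o(1)}$ for $d=4$, and that a power of $\varepsilon$ is lost in every higher dimension. For $d=1$ the exact order is $\varepsilon\log^{1/p}(1/\varepsilon)$. The upper bounds for $d\ge2$ are existence results. If the errors are sub-Gaussian at each point, the domain is a polytope and $d\ge4$, the optimal order is $\varepsilon\sqrt{\log(1/\varepsilon)}$, and the convex envelope on a grid attains it.

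## 1. Introduction

Consider the regression model

$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n,$$

where $f$ is a convex function on a compact convex set $Q\subset\mathbb R^d$, with Lipschitz constant at most 1. A convenient way to estimate $f$ is to compute an unconstrained estimator $g$ and then to make it convex.

Aguilera, Forzani and Morin (2010) do this, for a polytope $Q$, by taking the convex envelope $g^{\rm env}$ of the values of $g$ on a grid $\mathcal M$ of mesh $\delta$. They prove that

$$\|g^{\rm env}-f\|_\infty\le\max_{y\in\mathcal M}|g(y)-f(y)|+\delta, \tag{1}$$

however $g$ was obtained, so uniform rates are preserved. Their one dimensional simulations compare another quantity, the mean square error at each point, and find that it too changes very little.

We study how far (1) can be extended to this second criterion. Define the *pointwise risk*

$$\mathcal R(g,f)=\sup_{x\in Q}\bigl(\mathbb E|g(x)-f(x)|^p\bigr)^{1/p},\qquad 1\le p<\infty .$$

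Let $\rho(\varepsilon)$ be the smallest pointwise risk that a convexification, seeing only $g$, can guarantee whenever $\mathcal R(g,f)\le\varepsilon$. For $p=2$ this risk lies between the integrated and the uniform risks, both of which can be preserved in any dimension. One might therefore expect $\rho(\varepsilon)$ to be of order $\varepsilon$.

We show that this is almost true in dimensions up to three, and false by a power from dimension four on. More precisely, as $\varepsilon\to0$,

$$\varepsilon^{\frac{4p}{4p+\lfloor d/4\rfloor}+o(1)}\le\rho(\varepsilon)\le\varepsilon^{\frac{4p}{4p+(d-3)_+}-o(1)}. \tag{2}$$

The exponents agree for $d\le4$. For the root mean square error, the best guarantee is thus $\varepsilon^{1-o(1)}$ for $d=3$ and $\varepsilon^{8/9+o(1)}$ for $d=4$. The convex envelope on the best fixed grid gives $\varepsilon^{2/5}$ and $\varepsilon^{1/3}$. We also show that a factor $\log^{1/p}(1/\varepsilon)$ is lost in every dimension, and that for $d=1$ nothing more is lost. Finally, for sub-Gaussian errors on a polytope and $d\ge4$, no convexification improves on the order given by (1).

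These are worst case results over the initial estimator. They do not rule out better behavior for a particular smoother, or for a method with access to the data. For $d\ge2$ our convexification is obtained by a compactness argument, and we do not give an efficient algorithm. The exact exponent for $d\ge5$ is left open.

Section 2 reviews related work. In Section 3 we define a convex estimator from a system of weights and bound its risk. The weights for $d\ge2$ are constructed in Section 4. Section 5 gives the examples that prove the lower bounds, and collects the conclusions.

## 2. The convexification step: review of the literature

Birke and Dette (2007) convexify a smooth estimator in one dimension by making its derivative monotone. Chernozhukov, Fernández-Val and Galichon (2009) show that monotone rearrangement does not increase the $L^p$ distance to a monotone target. Chen et al. (2021) treat several shape constraints and show, in particular, that the convex envelope does not increase uniform distances. For monotone functions, Westling, van der Laan and Carone (2020) give conditions under which the corrected and the initial estimators are asymptotically equivalent. These include stochastic equicontinuity and strict monotonicity, and we make no assumption of either kind.

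Estimators computed directly from multivariate data are studied by Seijo and Sen (2011), Kur and Putterman (2022) and Kur et al. (2024), the last two under integrated losses. Bonito et al. (2026) consider recovery from point values. As far as we know, the pointwise risk of the best convexification has not been studied.

The benchmark is then the envelope. On a regular grid with $N$ points, (1) bounds its pointwise risk by $N^{1/p}\varepsilon+CN^{-1/d}$, which at best has order $\varepsilon^{p/(p+d)}$. Neither term can be avoided with any fixed grid. For the first, take $f=0$ and let $g$ equal $-N^{1/p}\varepsilon$ at one random grid point and $0$ at the others. At a fixed interior point the envelope is then at most $-cN^{1/p}\varepsilon$. For the second, take $g=f=|\cdot-x|$, with $x$ at distance at least $cN^{-1/d}$ from the grid.

Several of our tools come from other fields. Lists of points which are bound to overlap are used in local reconstruction (Saks and Seshadhri, 2010), and the dyadic lists of Lemma 4 are familiar from convexity testing (see Belovs, Blais and Bommireddi, 2020). The cells of Lemma 7 are a variant of the Macbeath regions used by Arya, da Fonseca and Mount (2017). Our four dimensional example uses the lifting of point–line incidences to $\mathbb R^5$ with which Erickson (1996) obtained lower bounds for halfspace emptiness. The comparison of two models in that example is in the spirit of the relational adversary method (Aaronson, 2006).

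## 3. A convex estimator and its pointwise risk

From now on $Q\subset\mathbb R^d$ is compact and convex with nonempty interior, and $1\le p<\infty$. The letters $c$ and $C$ denote positive constants, which may depend on $Q$, $p$ and other fixed parameters. An estimator is a random element $g$ of $C(Q)$. Our assumptions are:

**H-1.** $f$ belongs to the set $\mathscr F$ of convex functions on $Q$ with Lipschitz constant at most 1.

**H-2.** $\mathcal R(g,f)\le\varepsilon$.

A *convexification* is a map $T$ from $C(Q)$ to the real convex functions on $Q$ such that $(g,x)\mapsto Tg(x)$ is Borel. It may depend on $\varepsilon$, $p$ and $Q$. We set

$$\rho(\varepsilon)=\inf_T\ \sup\{\mathcal R(Tg,f): f,g\text{ satisfy H-1 and H-2}\}.$$

With Lipschitz constant $L$ instead of 1 this quantity becomes $L\rho(\varepsilon/L)$. Hence the orders we obtain are unaffected by a change of that constant or by an affine change of coordinates.

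To improve on (1) we replace the maximum over the grid by a weighted sum. For a nonnegative function $\alpha$ on a finite set $\mathcal M\subset Q$, write

$$\|e\|_\alpha=\Bigl(\sum_{y\in\mathcal M}\alpha(y)|e(y)|^p\Bigr)^{1/p}.$$

Let $\mathscr S$ be the set of pairs $(h,\ell)$ with $h\in\mathscr F$, $\ell$ affine, $|\nabla\ell|\le1$ and $\ell\le h$ on $Q$.

A *system of weights with tolerance $\delta$ and mass $M$* consists of a finite set $\mathcal M\subset Q$ and nonnegative functions $\alpha_{f,x}$ and $\beta_{h,\ell}$ on $\mathcal M$, each with sum at most $M$, such that

$$\ell(x)-f(x)\le\delta+\|f-h\|_{\min(\alpha_{f,x},\,\beta_{h,\ell})} \tag{3}$$

for all $f\in\mathscr F$, $x\in Q$ and $(h,\ell)\in\mathscr S$. Thus, if $f$ goes below a hyperplane that lies under $h$, the two functions must differ at points weighted by both. The difficulty is that $\alpha_{f,x}$ is chosen without knowing $(h,\ell)$, and conversely.

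**Procedure 1.** Given an estimator $g$:

*Step 1.* (Weights) Choose a system of weights, independently of $g$.

*Step 2.* (Convexification) Define

$$g^c(x)=\sup\bigl\{\ell(x)-\|g-h\|_{\beta_{h,\ell}}:(h,\ell)\in\mathscr S\bigr\}.$$

Every $f\in\mathscr F$ has a convex extension to $\mathbb R^d$ with Lipschitz constant at most 1. So for each $x\in Q$ there is $\ell_x$ with $(f,\ell_x)\in\mathscr S$ and $\ell_x(x)=f(x)$.

**Theorem 2.** *The map $g\mapsto g^c$ is a convexification with values in $\mathscr F$. For all $f\in\mathscr F$ and $x\in Q$,*

$$-\|g-f\|_{\beta_{f,\ell_x}}\le g^c(x)-f(x)\le\delta+\|g-f\|_{\alpha_{f,x}}.$$

*Proof.* The choice $(h,\ell)=(f,\ell_x)$ gives the first inequality. By (3) and the triangle inequality, every $(h,\ell)\in\mathscr S$ satisfies

$$\ell(x)-f(x)\le\delta+\|g-f\|_{\alpha_{f,x}}+\|g-h\|_{\beta_{h,\ell}},$$

which gives the second. In particular $g^c$ is a finite supremum of affine functions of slope at most 1, so $g^c\in\mathscr F$. Measurability follows from $\|g_1^c-g_2^c\|_\infty\le M^{1/p}\|g_1-g_2\|_\infty$. ∎

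The weights in Theorem 2 are not random, so we may take moments.

**Corollary 3.** *If there is a system of weights with tolerance $\delta$ and mass $M$, then $\rho(\varepsilon)\le\delta+(2M)^{1/p}\varepsilon$.*

In one dimension the weights are explicit.

**Lemma 4.** *For $Q=[0,1]$ and every integer $J\ge1$ there is a system with tolerance $2^{-J}$ and mass $CJ$.*

*Proof.* Let $\mathcal M(x)$ consist of the points $i2^{-j}\in[0,1]$, $0\le j\le J$, with $|i2^{-j}-x|\le4\cdot2^{-j}$. Let $z$ be a minimizer of $h-\ell$. Take $\alpha_{f,x}=7^p\mathbf 1_{\mathcal M(x)}$ and $\beta_{h,\ell}=7^p\mathbf 1_{\mathcal M(z)}$.

If $|x-z|\le2\cdot2^{-J}$, a multiple $y$ of $2^{-J}$ nearest to $x$ lies in both sets, and

$$\ell(x)-f(x)\le h(x)-f(x)\le2^{-J}+|h(y)-f(y)|.$$

Otherwise choose $j\le J$ with $2\cdot2^{-j}<|x-z|\le4\cdot2^{-j}$. Going from $z$ to $x$ we meet two consecutive multiples $y_1,y_2$ of $2^{-j}$. They lie in both sets, and $x=(1+t)y_2-ty_1$ with $0\le t\le3$. By convexity,

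$$f(x)\ge(1+t)f(y_2)-tf(y_1),\qquad 0\le(h-\ell)(y_1)\le(h-\ell)(y_2).$$

Therefore $\ell(x)-f(x)\le(1+t)(h-f)(y_2)-t(h-f)(y_1)\le7\max_i|h-f|(y_i)$. ∎

## 4. The weights in higher dimensions

We now work with convex bodies in $\mathbb R^{d+1}$, which will be pieces of epigraphs. We first show that a boundary point and a supporting hyperplane through it can each name a short list of regions, so that the two lists overlap. We then magnify a common region and repeat.

Let $K\subset\mathbb R^{d+1}$ be a convex body with $0$ in its interior. Put

$$s(v,u)=1-\langle u,v\rangle,\qquad K^\circ=\{u:s(\cdot,u)\ge0\text{ on }K\},$$

$$I(K)=\{(v,u)\in K\times K^\circ:s(v,u)=0\}.$$

For a probability measure $\mu$ on $I(K)$, let $\mu_u$ be the conditional law of $v$ given $u$, and $\mu_v$ that of $u$ given $v$. Throughout this section,

$$k=\max\{d-2,1\},\qquad\theta=\frac{k-1}2=\frac{(d-3)_+}2 .$$

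### 4.1. Points and supporting hyperplanes

The next lemma is what separates $d\le3$ from $d\ge4$.

**Lemma 5.** *Let $\gamma>0$. No probability measure $\mu$ on $I(K)$ has both of the following properties.*

*(i) For almost every $u$, $\mu_u$ vanishes on all affine subspaces of dimension $k$.*

*(ii) For almost every $v$ there is $C(v)$ such that, for all $\tau>0$, the $\tau$-neighborhood of any line has $\mu_v$-measure at most $C(v)\tau^\gamma$.*

*Proof.* Suppose that $\mu$ has both. They persist when $\mu$ is conditioned on an event of positive probability.

*Step 1: coordinates.* Let $G(u)=\{v\in K:s(v,u)=0\}$. Only countably many $u$ have $\dim G(u)=d$, and by (ii) the law of $u$ has no atoms. Together with (i), this gives $k+1\le\dim G(u)\le d-1$ almost surely. That is impossible for $d\le2$. So $d\ge3$, $k=d-2$ and $\dim G(u)=d-1$.

The map $G$ is upper semicontinuous, hence Borel. By Lusin's theorem we may assume that $u$ ranges over a compact set $S$ on which $G$ has dimension $d-1$ and is continuous in the Hausdorff metric. Fix $u_0$ in the support of the law of $u$. Choose affine coordinates $(y,z,w)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R$ in which $w=s(\cdot,u_0)$ and

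$$\{(y,0,0):|y|\le2\}\subset G(u_0)\subset\{z=w=0\}.$$

Shrink $S$ to a small closed neighborhood of $u_0$ in $S$. Then each $s(\cdot,u)$ is a multiple, by a factor in $[1/2,2]$, of a function $\lambda=w-az+q(y)$ with $|a|<1$ and $q$ affine. Also, the projection of $G(u)$ on the $y$-space contains the unit ball, so $G(u)$ is an affine graph over that projection.

The number $a$ determines $u$. Indeed, if $u$ and $u'$ have the same $a$, then $\lambda'=q'-q$ on $G(u)$, so $q'\ge q$ on the unit ball. By symmetry $q=q'$, and hence $u=u'$. We may therefore index by $a$, which ranges over a compact set $A$ homeomorphic to $S$. We write $\lambda_a$, $q_a$, $G_a$ and $\mu_a$. Let $G_a'$ be the projection of $G_a$, and let $z_a$ be the affine function such that $z=z_a(y)$ on $G_a$.

For $a,b\in A$ put $D_{a,b}=q_b-q_a-(b-a)z_a$, so that

$$\lambda_b=\lambda_a-(b-a)(z-z_a(y))+D_{a,b}(y). \tag{4}$$

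On $G_a$ we have $\lambda_b=D_{a,b}$, so $D_{a,b}\ge0$ on $G_a'$. We will use that, for an affine function $D$,

$$D\ge0\text{ on the unit ball}\quad\Longrightarrow\quad|\nabla D|\le D(0). \tag{5}$$

The function $\phi(a)=\max\{az-w:(0,z,w)\in K\}$ is convex and Lipschitz on $\mathbb R$. With $\phi'$ its right derivative, set

$$\sigma(a,b)=\phi(b)-\phi(a)-\phi'(a)(b-a),\qquad a\le b.$$

Then $\sigma\ge0$, and $\sigma(a,b')\ge\sigma(a,b)+\sigma(b,b')$ for $a\le b\le b'$. For $a\in A$ we have $\phi(a)=q_a(0)$, and $z_a(0)$ is a subgradient of $\phi$ at $a$. So for all $a\in A$ outside a countable set,

$$\sigma(a,b)=D_{a,b}(0)\qquad(b\in A,\ b\ge a). \tag{6}$$

*Step 2: many scales occur.* Let $\nu_v$ be the conditional law of $a$ given $v$, which has no atoms. Define

$$m_j(v,a)=\nu_v\{b\ge a:\sigma(a,b)\le2^{-j}\}.$$

Suppose that (6) holds at $a$ and that $b\in A$ is counted here. By (4) and (5), $\lambda_b$ is within $C2^{-j}$ of the linear span of $\lambda_a$ and $z-z_a$. The point of $S$ indexed by $b$ is then within $C2^{-j}$ of the line formed by those $u$ for which $s(\cdot,u)$ is in this span. By (ii), almost surely,

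$$m_j(v,a)\le C(v,a)2^{-\gamma j}\quad\text{for all }j\ge0. \tag{7}$$

Next we bound the decrease of $m_j$ in one step. Fix $v$ and $j$. Let $t_0=-1$, and let $t_{i+1}$ be the largest $t\in[t_i,1]$ with $\sigma(t_i,t)\le2^{-j-1}$. This sequence reaches 1 in finitely many steps. Put $n_i=\nu_v[t_i,t_{i+1}]$. For $a\in[t_i,t_{i+1}]$, the superadditivity of $\sigma$ gives

$$m_{j+1}(v,a)\ge\nu_v[a,t_{i+1}],\qquad m_j(v,a)\le n_i+\dots+n_{i+3}.$$

In particular all the $m_j$ are almost surely positive, and

$$\int\Bigl(\frac{m_j}{m_{j+1}}\Bigr)^{1/2}d\nu_v\le\sum_i2n_i^{1/2}(n_i+\dots+n_{i+3})^{1/2}\le4 .$$

So the nonnegative variables $L_j=\log(m_j/m_{j+1})$ have bounded second moments. By (7) and Fatou's lemma,

$$\liminf_{J\to\infty}\frac1J\sum_{j<J}\mathbb EL_j\ge\gamma\log2 .$$

The Cauchy–Schwarz inequality now gives $\limsup_j\mu(L_j>0)>0$.

Moreover, almost surely $\sigma(a,b)>0$ for every $b>a$. Otherwise (7) gives $\nu_v[a,b]=0$ for some $b>a$, and such points $a$ form a $\nu_v$-null set.

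*Step 3: a common scale is impossible.* Draw $a$, and then draw $v_1,\dots,v_d$ independently from $\mu_a$. By (i), their projections $y_1,\dots,y_d\in G_a'$ are almost surely affinely independent. By Jensen's inequality, the event

$$L_j(v_i,a)>0\quad\text{for }i=1,\dots,d$$

has probability at least $\mu(L_j>0)^d$. With positive probability it therefore occurs for infinitely many $j$. Fix such an outcome at which all the almost sure statements above hold.

For each of these $j$ there are $b_i\in A$ with

$$b_i>a,\qquad v_i\in G_{b_i},\qquad2^{-j-1}<D_{a,b_i}(0)\le2^{-j}.$$

In particular $D_{a,b_i}(y_i)=0$. By the end of Step 2, $b_i\to a$ as $j\to\infty$. Let $b=\min_ib_i$ and $r_i=(b_i-a)/(b-a)\ge1$. Expanding the definitions gives the identity

$$E_i:=D_{a,b_i}-r_iD_{a,b}=D_{b,b_i}+(r_i-1)D_{b,a}.$$

The first expression shows that $E_i(0)\le2^{-j}$, and the second that $E_i\ge0$ on $G_b'$. Using (5) and the continuity of $G$, we get

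$$0\le D_{a,b}(y_i)\le-E_i(y_i)\le2^{-j}\operatorname{dist}(y_i,G_b')=o(2^{-j}).$$

The origin of $\mathbb R^{d-1}$ is a fixed affine combination of $y_1,\dots,y_d$. Hence $D_{a,b}(0)=o(2^{-j})$, which contradicts $D_{a,b}(0)>2^{-j-1}$. ∎

### 4.2. A covering of the incident pairs

We need the following result of Vernicos and Walsh (2021, Theorem 2). They state it for maximal flags, which correspond one to one to the simplices of the barycentric subdivision.

**Theorem 6.** *Let $\Omega$ be a convex body of dimension $l\ge1$ and let $\gamma>0$. For arbitrarily small $\tau>0$ there is a polytope within Hausdorff distance $\tau$ of $\Omega$ which is a union of at most $\tau^{-(l-1)/2-\gamma}$ simplices.*

For $d\le4$ we only use $l\le2$, where this is the classical approximation by polygons.

**Lemma 7.** *For $0<\tau\le1/2$ there is a finite Borel partition $\mathcal P_\tau(K)$ of $K$ with the following properties.*

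*(a) If $v,v'$ are in the same cell and $(v,u)\in I(K)$, then $s(v',u)\le7\tau$.*

*(b) The $2\tau$-neighborhood of any simplex with vertices in $K$ meets at most $C(K)\log^{d+2}(1/\tau)$ cells.*

*Proof.* Consider the positive functions $H_v=s(v,\cdot)+\tau$ on $K^\circ$, and give $K$ the metric $\sup_{K^\circ}|\log(H_v/H_{v'})|$. Take a maximal 1-separated set of centers, and assign each point to a nearest center. The cells have diameter at most 2, and (a) follows since $e^2-1<7$.

Suppose that the cells with centers $v_i$ meet the ball of radius $r$ about $v$. The functions $H_{v_i}/H_v$ lie in a linear space of dimension at most $d+2$. In the uniform norm they are bounded by $e^{r+1}$ and separated by $e^{-r-1}$. By comparison of volumes, their number is bounded in terms of $r$ and $d$.

Now let $v\in K$ be within Euclidean distance $2\tau$ of a convex combination $\sum t_iw_i$ of the vertices of the simplex. Up to factors depending only on $K$, the function $H_v$ equals

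$$\tau+\sum_i\max(t_i,\tau)\,s(w_i,\cdot).$$

So specifying each $\max(t_i,\tau)$ up to a factor 2 confines $v$ to a ball of bounded radius. There are at most $d+2$ vertices, and (b) follows. ∎

**Lemma 8.** *Let $\gamma,\tau_0>0$, let $(\theta_1,\theta_2)$ be $(0,\theta)$ or $(\theta,0)$, and let $\mu$ be a probability measure on $I(K)$. There are finitely many nonempty compact sets $U_i\subset K$, $V_i\subset K^\circ$ and numbers $0<\tau_i\le\tau_0$ such that*

$$s\le7\tau_i\text{ on }U_i\times V_i,\qquad\mu\Bigl(\bigcup_iU_i\times V_i\Bigr)>\frac12,$$

$$\sum_i\tau_i^{\theta_1+\gamma}\mathbf 1_{U_i}\le1,\qquad\sum_i\tau_i^{\theta_2+\gamma}\mathbf 1_{V_i}\le1. \tag{8}$$

*Proof.* Exchanging $K$ and $K^\circ$ if necessary, we may take $(\theta_1,\theta_2)=(0,\theta)$. Choose Borel versions of the conditional laws, and set them equal to zero on the null sets where they are not carried by the sections of $I(K)$. For each $\tau=2^{-j}$ with $j\ge j_0$, consider the rectangles

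$$P\times\{u:\mu_u(P)\ge\tau^{\theta+\gamma/2}\},\qquad P\in\mathcal P_\tau(K),$$

$$\{v:\mu_v(P)\ge\tau^{\gamma/2}\}\times P,\qquad P\in\mathcal P_\tau(K^\circ).$$

By Lemma 7(a), $s\le7\tau$ on each of them. For given $\tau$, a point $v$ lies in at most $1+\tau^{-\gamma/2}$ first factors, and a point $u$ in at most $1+\tau^{-\theta-\gamma/2}$ second factors. Both sums in (8) are thus at most $2\sum_{j\ge j_0}2^{-j\gamma/2}$. We take $j_0$ so large that this is at most 1 and $2^{-j_0}\le\tau_0$.

We claim that the rectangles cover almost every pair. If not, let $\mu'$ be $\mu$ conditioned on the uncovered set. For almost every $u$ and $v$, and all cells of the respective partitions,

$$\mu'_u(P)\le C(u)\tau^{\theta+\gamma/2},\qquad\mu'_v(P)\le C(v)\tau^{\gamma/2}.$$

Let $F$ be an affine subspace of dimension $k$. Apply Theorem 6 to $K\cap F$, round $\tau$ up to a power of 2, and move the vertices of the simplices into $K$ by at most $\tau$. (If $K\cap F$ has at most one point, no approximation is needed.) By Lemma 7(b), $F$ meets at most $C\tau^{-\theta-\gamma/4}$ cells for arbitrarily small dyadic $\tau$. Hence $\mu'_u(F)=0$.

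The part of $K^\circ$ within $\tau$ of a line lies within $2\tau$ of a segment in $K^\circ$. By Lemma 7(b), its $\mu'_v$-measure is at most $C'(v)\tau^{\gamma/3}$. This contradicts Lemma 5 and proves the claim.

It remains to keep finitely many rectangles and to approximate their factors from inside by compact sets. ∎

### 4.3. Magnification

Let $B$ be the closed unit ball of $\mathbb R^{d+1}$ and let $R=3(d+1)$. Let $\mathcal K$ be the set of convex bodies with $B\subset K\subset RB$. It is compact in the Hausdorff metric $d_H$. The next lemma removes the measure from Lemma 8, and allows the point and the hyperplane to come from slightly different bodies.

**Lemma 9.** *Let $0<\gamma<1$, and let $(\theta_1,\theta_2)$ be $(0,\theta)$ or $(\theta,0)$. There are $\eta\in(0,1)$ and a finite list of affine bijections $\Psi_i$ of $\mathbb R^{d+1}$, numbers $\tau_i\in(0,1/2]$ and functions $\alpha_i,\beta_i\ge0$ on $\mathcal K\times\mathbb R^{d+1}$ such that:*

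*(a) $\sum_i\tau_i^{\theta_1+\gamma}\alpha_i\le1$ and $\sum_i\tau_i^{\theta_2+\gamma}\beta_i\le1$.*

*(b) $|\Psi_i(w)-\Psi_i(w')|\ge\tau_i|w-w'|$ for all $w,w'$.*

*(c) If $\alpha_i(K,v)>0$, then $\Psi_i(B)\subset K$ and $v\in\Psi_i(RB)$. If $\beta_i(K,u)>0$, then $\Psi_i(B)\subset K$ and $s(\Psi_i(0),u)\le\tau_i^{1-\gamma}$.*

*(d) If $d_H(K,K')\le\eta$, $v\in K$, $u\in(K')^\circ$ and $s(v,u)\le0$, then $\sum_i\min\{\alpha_i(K,v),\beta_i(K',u)\}\ge1$.*

*Proof.* Fix $K\in\mathcal K$ and a probability measure $\mu$ on $I(K)$. Apply Lemma 8 with $\gamma/2$ in place of $\gamma$, and with $\tau_0$ small in terms of $d$ and $\gamma$.

For each resulting triple $(U,V,\tau')$ pick $v_0\in U$, and let $D\subset K$ be the convex hull of $U$ and the ball $(1-\tau')v_0+\tau'B$. Since $K^\circ\subset B$, we have $s\le9\tau'$ on $D\times V$. By John's theorem there is an affine bijection $\Psi$ with

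$$\Psi(2B)\subset D\subset\Psi(2(d+1)B).$$

As $D$ contains a ball of radius $\tau'$, (b) holds with $\tau=\tau'/(2d+2)$. For $\tau_0$ small enough we also have

$$\Psi(B)\subset\operatorname{int}K,\qquad U\subset\operatorname{int}\Psi(RB),\qquad s(\Psi(0),\cdot)<\tau^{1-\gamma}\text{ on }V, \tag{9}$$

and (8) holds for the numbers $\tau$ with $1/4$ on the right sides.

Replace the sets $U,V$ by small open neighborhoods in $\mathbb R^{d+1}$. This preserves (9). It also preserves the bounds on the sums, because compact sets with empty intersection have neighborhoods with empty intersection.

For each $\mu$ we now have a finite family of open rectangles whose union $O_\mu$ has $\mu(O_\mu)>1/2$. Choose a continuous function $\chi_\mu$ on $I(K)$ with $0\le\chi_\mu\le\mathbf 1_{O_\mu}$ and $\int\chi_\mu\,d\mu>1/2$. Some finite convex combination of the $\chi_\mu$ exceeds $1/2$ everywhere. Otherwise we could separate their convex hull from the open convex set $\{\chi\in C(I(K)):\chi>1/2\}$, and obtain a probability measure $\mu$ with $\int\chi_\mu\,d\mu\le1/2$.

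Merging the families in this combination gives a finite list with coefficients $c_i>0$ such that

$$\sum_ic_i\mathbf 1_{U_i\times V_i}>\tfrac12\quad\text{on }I(K), \tag{10}$$

$$\sum_ic_i\tau_i^{\theta_1+\gamma}\mathbf 1_{U_i}\le\tfrac14,\qquad\sum_ic_i\tau_i^{\theta_2+\gamma}\mathbf 1_{V_i}\le\tfrac14 .$$

The inequality (10) holds on an open set containing $I(K)$. As $K',K''\to K$, the pairs $(v,u)\in K'\times(K'')^\circ$ with $s(v,u)\le0$ accumulate only on $I(K)$. Hence $K$ has a neighborhood $\mathcal N$ such that (10) holds at all these pairs when $K',K''\in\mathcal N$. By (9) we may also require every body in $\mathcal N$ to contain all the $\Psi_i(B)$.

Take a finite continuous partition of unity $(\varphi_l)$ on $\mathcal K$ subordinate to these neighborhoods. Merge the corresponding lists, and put

$$\alpha_{l,i}(K,v)=4\varphi_l(K)c_{l,i}\mathbf 1_{U_{l,i}}(v),\qquad\beta_{l,i}(K,u)=4\varphi_l(K)c_{l,i}\mathbf 1_{V_{l,i}}(u).$$

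Then (a), (b) and (c) hold. By uniform continuity there is $\eta$ such that $\sum_l\min\{\varphi_l(K),\varphi_l(K')\}\ge1/2$ whenever $d_H(K,K')\le\eta$. With (10), this gives (d). ∎

**Theorem 10.** *For every $d\ge1$ there are systems of weights on $Q$ with tolerance $\delta$ and mass $\delta^{-(d-3)_+/4-o(1)}$, as $\delta\to0$.*

*Proof.* By John's theorem, there is an affine bijection $\Lambda$ of $\mathbb R^d$ such that $\Lambda^{-1}(Q)$ lies between the balls of radii 1 and $d$ about the origin. Let $x_0=\Lambda(0)$ and $D=\operatorname{diam}Q$.

It suffices to treat functions with $f(x_0)=h(x_0)=0$. In general, we use the weights of $f-f(x_0)$ and of $(h-h(x_0),\ell-h(x_0))$. Then (3) holds with the extra term $(1+M^{1/p})|f(x_0)-h(x_0)|$. This term is absorbed by adding the weight $(1+M^{1/p})^p$ at $x_0$ and multiplying all weights by $2^p$.

*Step 1: a tree of affine maps.* Fix $0<\gamma<1$ and take the two lists of Lemma 9, with a common $\eta$. Let $\tau_*$ be the least $\tau_i$ in them, and let $0<t<1/2$.

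Each node $\omega$ of the tree carries an affine map $\Phi_\omega$ and two numbers $\pi_1(\omega),\pi_2(\omega)$, with product $\pi(\omega)$. At the root,

$$\Phi_\varnothing(y,z)=(\Lambda(y),2D+Dz),\qquad\pi_1=\pi_2=1.$$

A node with $\pi<t$ is a leaf. The other nodes are called inner. If an inner node has $\pi_1\ge\pi_2$, its children $\omega i$ are indexed by the list for $(\theta,0)$, and $\pi_1$ is multiplied by $\tau_i$. Otherwise they are indexed by the list for $(0,\theta)$, and $\pi_2$ is multiplied by $\tau_i$. In both cases $\Phi_{\omega i}=\Phi_\omega\circ\Psi_i$.

The tree has depth $O(\log(1/t))$, and $\pi_1/\pi_2$ stays in $[\tau_*,1/\tau_*]$. At inner nodes, therefore,

$$\pi\ge t,\qquad\pi_1,\pi_2\ge(\tau_*t)^{1/2}. \tag{11}$$

*Step 2: weights on the nodes.* Let $\operatorname{epi}f=\{(y,z):y\in Q,\ z\ge f(y)\}$ and $\lambda(y,z)=z-\ell(y)$. Define $K_\omega(f)$, $v_\omega$ and $u_\omega$ by

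$$K_\omega(f)=\Phi_\omega^{-1}(\operatorname{epi}f)\cap RB,\qquad v_\omega=\Phi_\omega^{-1}(x,f(x)),\qquad s(\cdot,u_\omega)=\frac{\lambda\circ\Phi_\omega}{\lambda(\Phi_\omega(0))}.$$

Starting from $\alpha_\varnothing=\beta_\varnothing=1$, put

$$\alpha_{\omega i}=\alpha_\omega\,\alpha_i(K_\omega(f),v_\omega),\qquad\beta_{\omega i}=\beta_\omega\,\beta_i(K_\omega(h),u_\omega),$$

where a zero weight is passed on to all descendants. Thus $\alpha_\omega$ depends only on $(f,x)$, and $\beta_\omega$ only on $(h,\ell)$.

The following two statements show that these definitions make sense. They hold at the root because $|f|,|h|\le D$, and they pass to the children by Lemma 9(c).

- If $\alpha_\omega>0$, then $K_\omega(f)\in\mathcal K$ and $v_\omega\in K_\omega(f)$.
- If $\beta_\omega>0$, then $K_\omega(h)\in\mathcal K$, $0<\lambda(\Phi_\omega(0))\le\pi(\omega)^{1-\gamma}\lambda(\Phi_\varnothing(0))$ and $u_\omega\in K_\omega(h)^\circ$.

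By Lemma 9(a), the sum of $\alpha_\omega\pi_1^\theta\pi^\gamma$ over the nodes of a given depth is at most 1. The same holds for $\beta_\omega\pi_2^\theta\pi^\gamma$. So (11) gives

$$\sum_{\omega\text{ inner}}\alpha_\omega,\quad\sum_{\omega\text{ inner}}\beta_\omega\ \le\ Ct^{-\theta/2-\gamma}\log(1/t). \tag{12}$$

*Step 3: the two epigraphs separate.* Suppose that $\Delta=\ell(x)-f(x)>0$. Then $\ell(x_0)\ge-2D$, so $\lambda(\Phi_\varnothing(0))\le4D$. Put $W_\omega=\min(\alpha_\omega,\beta_\omega)$. If $W_\omega>0$, then $|u_\omega|\le1$ and $|v_\omega|\le R$, so

$$\Delta=-\lambda(\Phi_\omega(0))\,s(v_\omega,u_\omega)\le4DR\,\pi(\omega)^{1-\gamma}. \tag{13}$$

We take $\delta=4DRt^{1-\gamma}$. Since (3) is trivial for $\Delta\le\delta$, assume that $\Delta>\delta$. By (13), $W_\omega=0$ at all leaves.

Call an inner node *separating* if $W_\omega>0$ and $d_H(K_\omega(f),K_\omega(h))>\eta$. At every other inner node, Lemma 9(d) gives $\sum_iW_{\omega i}\ge W_\omega$. As $W_\varnothing=1$ and the tree is finite,

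$$\sum_{\omega\text{ separating}}W_\omega\ge1. \tag{14}$$

*Step 4: weights on $Q$.* Let $r=\eta/(2R+2)$, and fix a finite $r/2$-net $N$ of $RB$. Let $\mathcal M_\omega$ be the set of $y\in Q$ such that $(y,z)\in\Phi_\omega(N)$ for some $z$.

At a separating node, one of the two bodies has a point $w$ at distance more than $\eta$ from the other. The ball $(1-r)w+rB$ lies in the first body and misses the second. It contains a ball of radius $r/2$ centered in $N$. By Lemma 9(b), a ball of radius $r\pi(\omega)/2$ centered in $\Phi_\omega(N)$ then lies in one epigraph and misses the other. Using (11) and (13), we find $y\in\mathcal M_\omega$ with

$$|f(y)-h(y)|\ge r\pi(\omega)\ge c_1t^\gamma\Delta,\qquad c_1=\frac r{4DR}. \tag{15}$$

Define

$$\alpha_{f,x}=(c_1t^\gamma)^{-p}\sum_{\omega\text{ inner}}\alpha_\omega\mathbf 1_{\mathcal M_\omega},\qquad\beta_{h,\ell}=(c_1t^\gamma)^{-p}\sum_{\omega\text{ inner}}\beta_\omega\mathbf 1_{\mathcal M_\omega}.$$

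By (14) and (15), $\|f-h\|_{\min(\alpha_{f,x},\beta_{h,\ell})}\ge\Delta$, which proves (3). By (12), the mass is at most $Ct^{-\theta/2-(p+1)\gamma}\log(1/t)$. Since $\gamma$ is arbitrary and $\theta/2=(d-3)_+/4$, the theorem follows. ∎

## 5. Examples and lower bounds

In both examples, the same realization of $g$ can arise from several regression functions, which require values of $Tg$ that no convex function can take. As explained in Section 3, we may assume that $Q\supset[-2,2]^d$ and allow any fixed Lipschitz constant.

### 5.1. A one dimensional example

**Theorem 11.** *For every $d\ge1$ and all small $\varepsilon$, $\rho(\varepsilon)\ge c\,\varepsilon\log^{1/p}(1/\varepsilon)$.*

*Proof.* Our functions depend only on the first coordinate $y$, and we evaluate $Tg$ on the first axis.

Take a smooth $\phi$ supported in $[0,1]$, with $|\phi''|\le2$, $0\le\phi\le c_0$ and $\phi=c_0>0$ on $[1/3,2/3]$. For a small constant $\xi$, choose disjoint closed intervals $J_1<J_2<J_3$ of length $\xi$ inside a subinterval of $[1/3,2/3]$ of length $4\xi$. Starting from $J_\varnothing=[0,1]$, repeat this construction inside each interval. Every word $w\in\{1,2,3\}^j$ then has an interval $J_w$ of length $\xi^j$. Put $\phi_w(y)=\xi^{2j}\phi(\xi^{-j}(y-\min J_w))$.

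For an infinite word $\omega$, let $\omega|j$ be its first $j$ letters and $x_\omega$ the point common to all $J_{\omega|j}$. Set

$$f_\omega(y)=y^2+\sum_{j\ge0}\mathbf 1_{\{\omega_{j+1}=2\}}\,\phi_{\omega|j}(y).$$

The functions $\phi''_{\omega|j}$ are bounded by 2 and vanish outside the disjoint sets $J_{\omega|j}\setminus J_{\omega|j+1}$. So the $f_\omega$ are convex and uniformly Lipschitz on $Q$.

A *triple of level $j$* consists of infinite words $\omega^1,\omega^2,\omega^3$ that begin with $w1,w2,w3$, where $w$ has length $j$. Their points lie within $4\xi^{j+1}$ of each other, and for a constant $C_w$,

$$f_{\omega^i}(x_{\omega^i})=x_{\omega^i}^2+C_w+\mathbf 1_{\{i=2\}}c_0\xi^{2j}+O(\xi^{2j+2}).$$

If $\xi$ is small, the middle value lies at least $c_0\xi^{2j}/2$ above the chord through the other two. Any convex function therefore misses one of the three values by at least $c_0\xi^{2j}/4$.

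Attach to the triple the function $g=\sum_i\chi_if_{\omega^i}$, where $(\chi_i)$ is a continuous partition of unity, depending only on $w$, with $\chi_i=1$ on $J_{wi}$. Then $g-f_{\omega^i}$ vanishes outside $J_w\setminus J_{wi}$ and is bounded by $2c_0\xi^{2j}$.

Let $\pi_j=(\varepsilon/(2c_0\xi^{2j}))^p$, and let $m$ be the largest integer with $\sum_{j<m}\pi_j\le1$. Then $m\ge c\log(1/\varepsilon)$. When the regression function is $f_\omega$, define the estimator as follows. With probability $\pi_j$, for $j<m$, complete $\omega$ to a triple of level $j$ using independent uniform letters, and return the attached function. With the remaining probability return $f_\omega$. The errors of different levels occur on disjoint sets, so H-2 holds.

Now let $\omega$ have independent uniform letters. Given the level and the triple, $\omega$ is equally likely to be any of its three members. Hence, for every $T$,

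$$\mathbb E|Tg(x_\omega)-f_\omega(x_\omega)|^p\ge\sum_{j<m}\frac{\pi_j}3\Bigl(\frac{c_0\xi^{2j}}4\Bigr)^p=\frac{m\,\varepsilon^p}{3\cdot8^p}.$$

The same bound then holds for some fixed $\omega$. ∎

### 5.2. A four dimensional example and its products

**Theorem 12.** *Let $d\ge4$ and $r=\lfloor d/4\rfloor$. For all small $\delta$ and every convexification $T$, there are $f\in\mathscr F$, an estimator $g$ and a point $x\in Q$ such that*

$$\|g-f\|_\infty\le\delta,\qquad\sup_{y\in Q}\mathbb P\bigl(g(y)\ne f(y)\bigr)\le C\delta^{r/4}\log^{r-1}(1/\delta), \tag{16}$$

*and $\mathbb E|Tg(x)-f(x)|\ge c\delta$. The constants do not depend on $T$ or $\delta$.*

*Proof.* Our functions depend only on the first $4r$ coordinates, written $y=(y_1,y_2,y_3,y_4)$ with $y_j\in\mathbb R^r$. We evaluate $Tg$ where the other coordinates vanish. Products of vectors are taken coordinatewise, and a dot denotes the scalar product.

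For $a\in[-1,1]^r$ and $b\in\mathbb R^r$, let

$$\ell_{a,b}(y)=2a\cdot y_4-a^2\cdot y_3+2b\cdot(y_2-ay_1)-|b|^2,$$

$$F(y)=\max_{a\in[-1,1]^r}\bigl\{2a\cdot y_4-a^2\cdot y_3+|y_2-ay_1|^2\bigr\}.$$

The function $F$ is convex, and

$$F(y)-\ell_{a,b}(y)\ge|y_2-ay_1-b|^2. \tag{17}$$

At $x(s,t)=(s,t,s^2,st)$ the expression in braces equals $|t|^2$ for every $a$, so (17) is an equality there. It follows that $F=\ell_{a,b}$ on

$$G_{a,b}=\operatorname{conv}\{x(s,as+b):s\in[-1,1]^r\}.$$

Let $f_{a,b}=\max\{F,\ell_{a,b}+\delta\}$. For bounded $b$ these convex functions are uniformly Lipschitz on $Q$, and $0\le f_{a,b}-F\le\delta$. Put $q=\delta^{r/4}$ and $P_s(y)=\prod_{i\le r}|y_{1,i}-s_i|$. Take a continuous $\chi$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define

$$g=g_{a,b,s}=F+\chi(P_s/q)\,(f_{a,b}-F).$$

We regard $g$ as an estimator in two ways.

*Model I.* Fix $a,b\in[-1,1]^r$. The regression function is $f_{a,b}$, and $s$ is uniform on $[-1,1]^r$. An error at $y$ requires $P_s(y)<2q$. The factors of $P_s(y)$ are independent, and each is stochastically larger than a uniform variable on $[0,1]$. So the probability of an error is at most $Cq\log^{r-1}(1/q)$.

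*Model II.* Fix $s\in[-1,1]^r$ and $t\in[-2,2]^r$. The regression function is $F$, the vector $a$ is uniform on $[-1,1]^r$, and $b=t-as$. By (17), an error at $y$ requires $P_s(y)>q$ and

$$|y_{2,i}-t_i-a_i(y_{1,i}-s_i)|<\sqrt\delta\quad\text{for all }i.$$

When $P_s(y)>q$, this has probability at most $\delta^{r/2}/P_s(y)\le q$.

Thus (16) holds in both models. Let $\kappa$ be the supremum of $\mathbb E|Tg(x)-f(x)|$ over both models, their parameters and all $x\in Q$. We must show that $\kappa\ge c\delta$.

The set $G_{a,b}$ is the image of the fixed convex body $\operatorname{conv}\{(s,s^2):s\in[-1,1]^r\}\subset\mathbb R^{2r}$ under the affine map

$$(s,s')\mapsto(s,\ as+b,\ s',\ as'+bs).$$

Fix a full dimensional simplex in that body. Let $z_1,\dots,z_{2r+1}$ be the images of its vertices and $z_0$ the image of its barycenter. These points depend only on $(a,b)$. There is $\zeta\in(0,1)$, depending only on $r$, such that for every $x\in G_{a,b}$ we can write

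$$z_0=\zeta x+(1-\zeta)z,\qquad z\in\operatorname{conv}\{z_1,\dots,z_{2r+1}\}.$$

Every convex $\psi$ therefore satisfies $\psi(x)\ge-(2/\zeta)\sum_{i\ge0}|\psi(z_i)|$. With $\psi=Tg-\ell_{a,b}-\delta$ and $x=x(s,as+b)$, this gives

$$\delta\le|Tg(x)-F(x)|+\frac2\zeta\sum_{i=0}^{2r+1}|Tg(z_i)-f_{a,b}(z_i)|.$$

Average over $(a,b,s)$ uniform on $[-1,1]^{3r}$. Given $(a,b)$ we are in Model I, so each term of the sum has mean at most $\kappa$. With $t=as+b$, the law of $(s,t,a)$ is at most $2^r$ times the uniform law on $[-1,1]^r\times[-2,2]^r\times[-1,1]^r$. By Model II, the first term has mean at most $2^r\kappa$. Hence $\delta\le C\kappa$. ∎

*Remark.* The estimators in Theorems 11 and 12 can be taken unbiased. Multiplying $g-f$ by an independent random sign preserves the assumptions and costs at most a factor 2 in the lower bounds.

### 5.3. The optimal rates

We can now put the two sides together.

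**Theorem 13.** *Let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $1\le p<\infty$. As $\varepsilon\to0$, the bounds (2) hold for every $d$. Moreover:*

*(a) If $d=1$, then $c\,\varepsilon\log^{1/p}(1/\varepsilon)\le\rho(\varepsilon)\le C\varepsilon\log^{1/p}(1/\varepsilon)$.*

*(b) If $d=2$ or $d=3$, then $c\,\varepsilon\log^{1/p}(1/\varepsilon)\le\rho(\varepsilon)\le\varepsilon^{1-o(1)}$.*

*(c) If $d=4$, then $c\,\varepsilon^{4p/(4p+1)}\le\rho(\varepsilon)\le\varepsilon^{4p/(4p+1)-o(1)}$.*

*In particular, $\rho(\varepsilon)=\varepsilon^{1-o(1)}$ if and only if $d\le3$.*

*Proof.* The upper bounds follow from Corollary 3. For (a), use Lemma 4 with $J=\lceil\log_2(1/\varepsilon)\rceil$. For the others, use Theorem 10 with $\delta=\varepsilon^{4p/(4p+(d-3)_+)}$.

For $d\le3$ the lower bounds are Theorem 11. For $d\ge4$, choose $\delta$ in Theorem 12 so that $C\delta^{p+r/4}\log^{r-1}(1/\delta)=\varepsilon^p$. Then (16) implies H-2, and $\rho(\varepsilon)\ge c\delta$. ∎

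The example of Theorem 12 also applies to errors with light tails. Consider, in place of H-2:

**H-3.** $\mathbb E\exp\bigl(|g(x)-f(x)|^2/\varepsilon^2\bigr)\le2$ for every $x\in Q$.

**Corollary 14.** *Let $Q$ be a polytope and $d\ge4$. The smallest pointwise risk that a convexification can guarantee under H-1 and H-3 has order $\varepsilon\sqrt{\log(1/\varepsilon)}$. This order is attained by the convex envelope on a grid of mesh $\varepsilon$ with $O(\varepsilon^{-d})$ points.*

*Proof.* Under H-3, the maximum of $N\ge2$ errors has $L^p$ norm at most $C\varepsilon\sqrt{\log N}$. So (1) gives the upper bound.

For the lower bound, take $\delta=\frac13\varepsilon\sqrt{\log(1/\varepsilon)}$ in Theorem 12. By (16), for small $\varepsilon$,

$$\mathbb E\exp\bigl(|g(x)-f(x)|^2/\varepsilon^2\bigr)\le1+C\delta^{1/4}\varepsilon^{-1/9}\le2 .$$

Thus H-3 holds, while $\mathcal R(Tg,f)\ge c\delta$. ∎

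## References

Aaronson, S. (2006). Lower bounds for local search by quantum arguments. *SIAM J. Comput.* **35**, 804–824.

Aguilera, N., Forzani, L. and Morin, P. (2010). On convex regression estimators. arXiv:1006.2859.

Arya, S., da Fonseca, G. D. and Mount, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58**, 849–870.

Belovs, A., Blais, E. and Bommireddi, A. (2020). Testing convexity of functions over finite domains. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1908.02525.

Birke, M. and Dette, H. (2007). Estimating a convex function in nonparametric regression. *Scand. J. Statist.* **34**, 384–404.

Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Siegel, J. W. (2026). Sampling and reconstruction of convex functions. arXiv:2606.04190.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S. and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* **22**. arXiv:1809.01038.

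Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96**, 559–575.

Erickson, J. (1996). New lower bounds for halfspace emptiness. *Proc. 37th IEEE Symposium on Foundations of Computer Science*.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* **52**. arXiv:2006.02044.

Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.

Saks, M. and Seshadhri, C. (2010). Local monotonicity reconstruction. *SIAM J. Comput.* **39**, 2897–2926.

Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* **39**, 1633–1657.

Vernicos, C. and Walsh, C. (2021). Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Ann. Sci. Éc. Norm. Supér.* **54**. arXiv:1809.09471.

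Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.* **14**. arXiv:1810.09022.
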